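# Synaptic mismatch sets a sharp limit on inhibitory gain in a sparsely wired model of the olfactory bulb

Claude

*Autonomous unpublished manuscript*

In the model of Koulakov and Rinberg, granule cells cancel most of the odor input to mitral cells by strong feedback inhibition. The model assumes that the two directions of every dendrodendritic synapse have proportional strengths, which guarantees a single steady response to each odorant. Here we prove a converse. We consider large, well connected networks in which granule cells are abundant, each has many contacts of bounded relative strength, and the contacts of different cells overlap little. Let $\varphi$ be the angle between the excitatory and inhibitory weight matrices, in units that equalize the incoming and outgoing weights of every cell. If the loop gain exceeds $\pi/(\sin\varphi-\varphi\cos\varphi)$ by a fixed factor, then for every odorant some setting of the granule cell thresholds yields two different steady responses. No randomness of the wiring is assumed. The constant is optimal: random networks with sufficiently broadly distributed strengths converge globally, for all odorants and thresholds, at gains arbitrarily close to it. Within this class, uniqueness under all threshold settings limits the gain to $\pi$ when no synapse is reciprocal, and forces proportional strengths as the gain diverges.

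## INTRODUCTION

Mitral cells carry the output of the olfactory bulb. They are inhibited by a much larger population of granule cells (GCs) through dendrodendritic synapses, in which an excitatory contact and the returning inhibitory contact lie side by side (Shepherd et al., 2004).

Koulakov and Rinberg (2010) proposed a function for this arrangement. In their model the GCs reconstruct the glomerular input and subtract it, and the mitral cells report what is left. The cortex selects what is subtracted by setting the thresholds of individual GCs. The analysis rests on the assumption that the two strengths at each synapse are proportional. Under this assumption the network descends a Lyapunov function whatever thresholds are chosen. The authors concluded by predicting that the two strengths are correlated in the real bulb.

Does the circuit need this symmetry? A Lyapunov function shows only that it is sufficient. One might expect it to be dispensable, because each mitral cell sums inhibition from very many GCs, and errors in individual synapses should average out. Whether circuits need forward and backward weights to agree is a general question, known as the weight transport problem (Grossberg, 1987).

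We answer it for large, well connected networks with abundant GCs whose many contacts overlap little. We ask only that an odorant evoke a single steady response under every setting of the thresholds. This requirement imposes an explicit trade-off between the gain of the inhibitory loop and the mismatch of its two directions, and suitable random networks come arbitrarily close to the bound. At high gain, reciprocity of the contacts and proportionality of their strengths both follow in the mean square, up to a scale factor for each cell.

## RESULTS

The network has $M$ mitral cells and $N\ge M$ GCs. GC number $i$ is excited through a weight vector $v_i$ and inhibits through a weight vector $w_i$. These nonzero, non-negative vectors are the columns of the $M\times N$ matrices $V$ and $W$. The glomerular input $x$, the mitral response $y$, and the GC voltages $u_i$ and rates $a_i$ obey

$$y=x-\sum_i a_iw_i,\qquad \dot u_i=-u_i+v_i\cdot y,\qquad a_i=\beta[u_i-\theta_i]_+ .\tag{1}$$

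These are the equations of Koulakov and Rinberg with the slope $\beta$ made explicit. Their symmetry condition is $W\propto V$. Their linear firing cost corresponds to $\beta\to\infty$.

We call the network *ambiguous* if for every input $x$ there are thresholds at which (1) has two steady states with different responses $y$. The thresholds that we construct are positive whenever $v_i\cdot x>0$ for all $i$.

**Two numbers describe the gain and the mismatch of a network.** Some asymmetry is only a matter of units. Measuring the activity of each cell on its own scale replaces $w_{mi}$ and $v_{mi}$ by $w_{mi}\lambda_m/\lambda'_i$ and $v_{mi}\lambda'_i/\lambda_m$, and does not affect ambiguity. If every cell can be reached from every other, the scales can be chosen so that the squared incoming and outgoing weights of each cell have equal sums (Osborne, 1960; Stock et al., 2022). We work in these balanced units. The *gain* $\Gamma$ and the *mismatch* $\Phi$ are defined by

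$$\Gamma=\frac{\beta\,\|W\|_F\|V\|_F}{M},\qquad \cos\Phi=\frac{\sum_{m,i}w_{mi}v_{mi}}{\|W\|_F\|V\|_F},\tag{2}$$

where $\|\cdot\|_F$ is the Frobenius norm. Proportional synapses give $\Phi=0$. A network without reciprocal contacts has $\Phi=\pi/2$. For a single mitral cell we put $d_m=\sum_iw_{mi}^2$ and $\Gamma_m=\beta d_m$, and we write $\varphi_m$ for the angle between the $m$-th rows of $W$ and $V$.

**Precise cancellation requires high gain.** Suppose that the GCs in a set $S$ are active. Small changes of the input and of the steady response are then related by $\delta x=(I+\beta\sum_{i\in S}w_iv_i^T)\,\delta y$. The singular values of this matrix sum to at most $M+\beta\sum_i|w_i||v_i|\le M(1+\Gamma)$. On average over the singular directions, the GCs therefore attenuate the input by a factor of at most $1+\Gamma$.

**Mismatch limits the gain at which responses are unique.** We say that $m$ and $i$ are in contact if $w_{mi}+v_{mi}>0$. Let each GC have at most $K$ contacts and each mitral cell at most $d$. Let $\ell\ge1$ bound the number of three-step contact paths $i\,$–$\,m\,$–$\,j\,$–$\,n$, with $m\ne n$ and $j\ne i$, between any GC $i$ and any mitral cell $n$. A sequence of networks with $M\to\infty$ is *admissible* if the following hold for a fixed $L$, uniformly in $i$ and $m$.

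- (A1) The units are balanced: $|v_i|=(1+o(1))|w_i|$ and $\sum_iv_{mi}^2=(1+o(1))d_m$.
- (A2) Relative strengths are bounded: all weights are at most $L$, $|w_i|^2\ge K/L$, and $d_m\ge d/L$.
- (A3) Overlaps are small: $\chi:=\ell K\log N/d\to0$.

By (A2), $d/K$ is of order $N/M$. Condition (A3) thus says that $N/M\gg\ell\log N$.

We also use the transition matrix and the probability vector

$$P_{mn}=\sum_i\frac{w_{mi}^2}{d_m}\,\frac{v_{ni}^2}{|v_i|^2},\qquad \rho_m=\frac{d_m}{\sum_nd_n}.$$

The networks are *well connected* if, for some fixed $\gamma>0$ and every set $A$ of mitral cells,

$$\sum_{m\in A,\ n\notin A}\rho_mP_{mn}\ge\gamma\,\rho(A)\rho(A^c).\tag{3}$$

This excludes a bulb made of almost disconnected modules.

Our main result is Theorem 1 of Methods. An admissible, well connected sequence with $K\to\infty$ and mismatch at least $\varphi$ is eventually ambiguous if its gain exceeds, by any fixed factor,

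$$\boxed{\ \Gamma_c(\varphi)=\frac{\pi}{\sin\varphi-\varphi\cos\varphi}\ }\tag{4}$$

The bound does not depend on $L$, $\gamma$, or any other detail of the wiring.

| Mismatch $\varphi$ | 90° | 60° | 45° | 30° | 10° |
|---|---|---|---|---|---|
| $\Gamma_c(\varphi)$ | 3.14 | 9.2 | 21 | 67 | 1800 |

The following picture explains why errors fail to average out. Perturb the mitral rates by a pattern $z$. A GC for which $v_i\cdot z$ and $w_i\cdot z$ have opposite signs reinforces the perturbation. Typically a fraction $\varphi/\pi$ of the GCs do so, each with an effect of order $\varphi^2$. The other GCs would overrule them, but thresholds can silence the others. The work in the proof is to make the feedback reproduce $z$ exactly, in all mitral cells at once, for arbitrary weights.

**Random networks with broadly distributed strengths reach the limit.** Let contacts be placed at random. Give each contact a random size, and perturb its two directions by multiplicative errors. Theorem 2 shows that if the sizes are spread over sufficiently many scales and $N/M\gg\log^3N$, then at gains up to $(1-\varepsilon)\Gamma_c$ the network converges exponentially to a unique steady state. This holds for all inputs, thresholds and initial states simultaneously. Hence (4) cannot be lowered at any angle.

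**High gain forces reciprocal and proportional synapses.** Consider admissible, well connected networks with $K\to\infty$ that are not ambiguous. Theorem 1, applied along subsequences, has three consequences.

First, if no contact is reciprocal, the limiting gain is at most $\pi$. The average attenuation is then at most $1+\pi$, however many GCs there are.

Second, reciprocal anatomy alone is not enough. If the two strengths are uncorrelated across contacts and each has coefficient of variation one, then $\Phi=60°$ and the limiting gain is below 9.2.

Third, $\Gamma_c(\varphi)\sim3\pi/\varphi^3$ for small $\varphi$. The largest tolerable mismatch at high gain is therefore

$$\varphi\sim(3\pi/\Gamma)^{1/3}.\tag{5}$$

In particular, $\Gamma\to\infty$ implies $\|W-V\|_F/\|W\|_F\to0$ in balanced units. Up to the choice of units for each cell, this is the condition that Koulakov and Rinberg assumed.

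**Three contacts per granule cell can limit the gain, but two need not.** We use $K\to\infty$ to obtain the exact constant. A finite limit on the gain persists for fixed $K$, provided that every mitral cell is mismatched and the strongest excitatory contact of each GC carries less than half of its total, by a fixed margin (Theorem 3). This is possible with three contacts. With two contacts there are admissible, mismatched networks whose responses are unique at every gain.

## DISCUSSION

**Sufficient conditions for convergence.** Symmetric networks have long been analyzed through Lyapunov functions (Hopfield, 1984; Seung et al., 1998). The same approach underlies convergence results for sparse coding circuits (Rozell et al., 2008; Balavoine et al., 2012). Unequal forward and backward operators have been studied in optimization under the name of adjoint mismatch (Chouzenoux et al., 2021; Lorenz and Schneppe, 2023). In our notation, the condition of Lorenz and Schneppe bounds $\beta\|W-V\|^2$ by a constant, where $\|\cdot\|$ is the operator norm. Such a condition permits gains of order at most $\varphi^{-2}$. For admissible, well connected networks with many contacts, we show that the best possible order is $\varphi^{-3}$ and find the constant.

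**Earlier evidence that reciprocity matters.** Chow et al. (2012) found in simulations that removing reciprocity abolishes decorrelation in a neurogenetic model of the bulb. The closest analytical work known to us is that of Blumenthal et al. (2024), on a consumer-resource model with similar steady states. Using the cavity method, they located a transition to chaos for random couplings and random thresholds. We ask for more, namely uniqueness under all thresholds, and obtain a rigorous bound that holds for designed as well as random weights.

**Origin of the methods.** Uniqueness for all inputs in threshold-linear systems is governed by positivity of principal minors (Samelson et al., 1958; Nozari and Cortés, 2021). Lemma 1 is a version of this fact. The Gaussian integral behind (4) is that of the arc-cosine kernel (Cho and Saul, 2009). The averaging in Lemma 4 follows the variational principle of Donsker and Varadhan (1975). The coupling of uniform variables through a sphere in Theorem 3 goes back to Gross and Wagner (1950).

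**Scope of the results.** The theorems are asymptotic, and we have not shown that the real bulb is in their regime. The thresholds that produce ambiguity are chosen for the network and the odorant. We make no claim about typical thresholds, or about the distance between the two responses. A particular network may become ambiguous well below (4).

Some restriction on overlaps is necessary. Koulakov and Rinberg observed that a Lyapunov function also exists when the two weight matrices differ by a symmetric factor. Indeed, if $V=EW$ with $E$ positive definite, responses are unique at every gain. If $E$ couples mitral cells in pairs, however, the two cells of a pair share their GCs, which (A3) excludes.

**Conclusions.** In the networks considered here, precise cancellation and free control of the GC thresholds are compatible with a unique odor response only if each GC inhibits the cells that excite it, in nearly the same proportions. Dendrodendritic synapses provide a natural substrate for this, and equation (4) states how accurate they have to be.

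## METHODS

We write $\partial i$ and $\partial m$ for the sets of contacts of a cell, and $\circ$ for the entrywise product. Constants $C$ may change from line to line and may depend on the fixed parameters, but not on the size of the network.

**Self-sustaining patterns**

A *pattern* is a vector $z\neq0$ such that

$$z=-\sum_ib_iw_i,\qquad b_i=D_i\,(v_i\cdot z),\qquad 0\le D_i<\beta .\tag{6}$$

A pattern remains one if $\beta$ is increased.

*Lemma 1: A pattern makes the network ambiguous*

*Proof:* Let $b^+$ and $b^-$ be the positive and negative parts of $b$. Put $y^\pm=x-\delta Wb^\pm$ with $\delta>0$, so that $y^+-y^-=\delta z$.

If $b_i>0$, set $\theta_i=v_i\cdot y^+-\delta b_i/\beta$. The cell fires at rate $\delta b_i$ in response to $y^+$. It is silent in response to $y^-$, because $v_i\cdot y^--\theta_i=\delta(b_i/\beta-v_i\cdot z)<0$. If $b_i<0$, set $\theta_i=v_i\cdot y^--\delta|b_i|/\beta$, which exchanges the roles of the two responses. If $b_i=0$, take $\theta_i$ large.

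Both $y^+$ and $y^-$ are now steady responses. If all $v_i\cdot x>0$ and $\delta$ is small, the thresholds are positive. ∎

To find a pattern we draw a random seed $s\in\mathbb R^M$ and let $b_i$ be a function of the seeds in $\partial i$. The next three lemmas design these functions, control the fluctuations, and choose the amplitude of each mitral cell.

**The feedback available from one granule cell**

*Lemma 2: Attainable correlations*

Fix $\varphi\in(0,\pi/2]$, $L\ge1$ and $\varepsilon>0$. There are $\mu>0$ and $C$ such that the following holds for all large $K$. Let $p,q\in[-L,L]^K$ satisfy $|p|^2\ge K/L$ and $|q|\le|p|$, and let $s$ be uniform on $\{\pm1\}^K$. Then there is an odd function $f(s)$, depending only on the coordinates where $p$ or $q$ is nonzero, with these properties.

1. If $f(s)\ne0$, then $f(s)$ has the sign of $p\cdot s$, and $|f(s)|\le|p\cdot s|-\mu\sqrt K$.
2. $|f|\le C\sqrt K$, and changing one coordinate changes $f$ by at most $C$.
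3. $\big|\mathbb E[fs_m]-(\varphi p_m-q_m\sin\varphi)/\pi\big|\le\varepsilon$ for every $m$.

*Proof:* Fix a small $\delta>0$. Adjoin a coordinate numbered 0, carrying an independent standard Gaussian $s_0$. Let $\hat p=(0,p/|p|)$ and $\hat q=(q_0,(1-\delta)q/|p|)$, with $q_0$ chosen so that $|\hat q|=1$. Then $|\hat p\pm\hat q|^2\ge2\delta$.

Let $e_1$ and $e_2$ be the unit vectors along $\hat p-\hat q$ and $\hat p+\hat q$. They are orthogonal, and for a unit vector $\alpha\in\mathbb R^2$,

$$\hat p=\alpha_1e_1+\alpha_2e_2,\qquad \hat q=-\alpha_1e_1+\alpha_2e_2 .$$

For $m\ge1$, the vector $\epsilon_m=(e_{1m},e_{2m})$ has length at most $2L/(|p|\sqrt\delta)$.

Consider the double wedge $Q=\{\xi\in\mathbb R^2:|\xi_2|\le|\xi_1|\tan(\varphi/2)\}$ and the function $H_0(\xi)=(\alpha\cdot\xi)1_Q(\xi)$. For a standard Gaussian vector $G$, integration in polar coordinates gives

$$\mathbb E[GG^T1_Q(G)]=\pi^{-1}\operatorname{diag}(\varphi+\sin\varphi,\ \varphi-\sin\varphi).\tag{7}$$

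Thus $\mathbb E[H_0(G)G]$ is the coordinate vector of $(\varphi\hat p-\hat q\sin\varphi)/\pi$ in the basis $e_1,e_2$.

Next put $H(\xi)=(1-\delta')(\alpha\cdot\xi)\,\zeta_1(\alpha\cdot\xi)\,\zeta_2(\xi)$. Here $\zeta_1$ and $\zeta_2$ are smooth even functions with values in $[0,1]$, $\zeta_1$ vanishes on $[-\delta',\delta']$, and $\zeta_2$ has compact support in $Q$. Choose them and $\delta'>0$, independently of $\alpha$, so that $|\mathbb E[(H-H_0)(G)G]|\le\delta$. The function $H$ and its derivatives of each order are bounded uniformly in $\alpha$. Define

$$f(s)=|p|\,\mathbb E_{s_0}H(\xi),\qquad \xi=(e_1\cdot s,\ e_2\cdot s).$$

This function is odd and depends only on the stated coordinates. The quantity $\alpha\cdot\xi=p\cdot s/|p|$ does not involve $s_0$, so property 1 holds with $\mu=\delta'^2/\sqrt L$. Property 2 follows from the bounds on $H$, $\nabla H$ and $\epsilon_m$.

Taylor expansion in $s_m$ gives $\mathbb E[fs_m]=|p|\,\epsilon_m\cdot\mathbb E\nabla H(\xi)+O(K^{-1/2})$. Replacing the signs by Gaussians one at a time changes $\mathbb E\nabla H(\xi)$ by $O(\sum_{m\ge1}|\epsilon_m|^3)=O(K^{-1/2})$. Integration by parts gives $\mathbb E\nabla H(G)=\mathbb E[H(G)G]$. Therefore

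$$\mathbb E[fs_m]=\frac{\varphi p_m-(1-\delta)q_m\sin\varphi}{\pi}$$

up to an error of at most $2L\sqrt\delta+O(K^{-1/2})$. Property 3 follows if $\delta$ is small. ∎

**Fluctuations of the total feedback**

*Lemma 3: Concentration*

Consider an admissible sequence of networks, and let the seeds $s_m$ be independent. Let $f_i$ depend only on the seeds in $\partial i$ and satisfy property 2 of Lemma 2. For $0<\beta_0\le C/d$ put

$$z=-\beta_0\sum_if_i(s)w_i,\qquad \bar z_m=\mathbb E[z_m\mid s_m].$$

With probability at least $1-2/N$, we have $|v_i\cdot(z-\bar z)|\le C\sqrt{\chi K}$ for all $i$.

*Proof:* Fix $i$, and let $\ell_n\le\ell$ be the number of three-step paths from $i$ to $n$. Then $\sum_n\ell_n\le K^2d$. We have

$$v_i\cdot z=-\beta_0\sum_{m\in\partial i}\ \sum_{j\in\partial m}v_{mi}w_{mj}f_j .$$

Condition on the seeds in $\partial i$. Changing $s_n$ for $n\notin\partial i$ changes this sum by at most $C\beta_0\ell_n$, and $\sum_n\ell_n^2\le\ell K^2d$. By the bounded differences inequality (McDiarmid, 1989), with probability at least $1-2/N^2$ the sum differs from its conditional mean by at most

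$$C\beta_0K\sqrt{\ell d\log N}\le C\sqrt{\chi K}.$$

To pass from the conditional mean to $v_i\cdot\bar z$, replace $\mathbb E[f_j\mid s_{\partial i}]$ by $\mathbb E[f_j\mid s_m]$ in the term $(m,j)$. For $j\ne i$ the two differ by at most $C|(\partial i\cap\partial j)\setminus\{m\}|$. These cardinalities sum to $\sum_{n\in\partial i}\ell_n\le\ell K$. The at most $K$ terms with $j=i$ change by at most $C\sqrt K$ each. The total change is at most $C\beta_0(\ell K+K^{3/2})\le C\chi\sqrt K$. A union bound over $i$ completes the proof. ∎

**Choice of amplitudes**

Well matched mitral cells are harder to sustain than poorly matched ones. The next lemma turns a condition that holds on average into one that holds at every participating cell. Note that (A1) gives $(\rho P)_n=(1+o(1))\rho_n$, and (A2) gives $\max_m\rho_m\to0$.

*Lemma 4: Bounded amplitudes*

Consider an admissible, well connected sequence. Suppose that $1/C_0\le c_m\le C_0$ and $\sum_m\rho_m\log c_m\le-\varepsilon$, with $C_0\ge2$ and $\varepsilon\in(0,1)$ fixed. Then there is a fixed $\eta>0$ such that every sufficiently large network has a nonzero $t\in[0,1]^M$ with

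$$(Pt)_m\ge c_mt_m+\eta\quad\text{whenever }t_m>0.\tag{8}$$

*Proof:* Let $\Psi(t)_m=\min\{1,[(Pt)_m-\eta]_+/c_m\}$. Start from $t=(1,\dots,1)$ and replace $t_m$ by $\Psi(t)_m$, one coordinate at a time in cyclic order. Since $\Psi$ is monotone, the iterates decrease and always satisfy $t\ge\Psi(t)$. They converge to a fixed point, which obeys (8). We must show that this fixed point is not zero.

For any iterate, put

$$A=\{m:t_m=1\},\quad B=\{m:t_m\le\sqrt\eta\},\quad T_m=\log(t_m+\eta),\quad R_m=\frac{(Pt)_m+\eta}{t_m+\eta}.$$

On $A$ we have $R_m\le1$. Outside $A$ we have $(Pt)_m\le c_mt_m+\eta$. Hence $R_m\le C_0$ everywhere, and $R_m\le c_m+2\sqrt\eta$ outside $A\cup B$.

By Jensen's inequality, $\sum\rho_m\log R_m\ge\sum\rho_m((PT)_m-T_m)=o(1)$. On the other hand,

$$\sum\rho_m\log R_m\le-\varepsilon+2C_0\sqrt\eta+2\log C_0\,\big(\rho(A)+\rho(B)\big).$$

For small $\eta$ and large networks, it follows that $\rho(A)+\rho(B)\ge2\kappa$, where $\kappa=\varepsilon/(8\log C_0)$.

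Next apply (3) to the sets $\{m:T_m\le\lambda\}$ and integrate over $\lambda$. This gives

$$\gamma\,\rho(A)\rho(B)\log\frac1{2\sqrt\eta}\ \le\ \sum_{m,n}\rho_mP_{mn}[T_n-T_m]_+\ \le\ \sum_{m,n}\rho_mP_{mn}e^{T_n-T_m}=\sum_m\rho_mR_m\le C_0 .$$

For small $\eta$, therefore, $\rho(A)\rho(B)<\kappa^2/2$.

The two bounds together exclude $\kappa/2\le\rho(B)\le\kappa$. Initially $B$ is empty, and each step adds at most one cell, of weight $o(1)$. Hence $\rho(B)<\kappa/2$ at all steps. Since $B$ only grows, some cell never enters it, and the limit is not zero. ∎

**The limit on the gain**

*Theorem 1: Ambiguity above the critical gain*

Fix $\varphi\in(0,\pi/2]$ and $\varepsilon>0$, and consider an admissible sequence with $K\to\infty$. Suppose that one of the following holds.

(a) The networks are well connected, $\Phi\ge\varphi$, and $\Gamma\ge(1+\varepsilon)\Gamma_c(\varphi)$.

(b) $\varphi_m\ge\varphi$ and $\Gamma_m\ge(1+\varepsilon)\Gamma_c(\varphi)$ for every mitral cell.

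Then all sufficiently large networks in the sequence are ambiguous.

*Proof:* We construct a pattern. We may lower $\beta$ until $\Gamma$ in case (a), or $\min_m\Gamma_m$ in case (b), equals $(1+\varepsilon)\Gamma_c$. By (A2), $\beta d$ and all $\Gamma_m$ are then bounded above and below by positive constants.

*Step 1: amplitudes.* Put

$$c_m=\frac{\pi/\Gamma_m+\varphi\cos\varphi_m}{\sin\varphi}.$$

These numbers are also bounded above and below. Recall that $\pi/\Gamma_c+\varphi\cos\varphi=\sin\varphi$. In case (b) all $c_m$ lie below one by a fixed amount, so (8) holds with $t=(1,\dots,1)$. In case (a),

$$\sum_m\rho_mc_m=\frac{\pi/\Gamma+\varphi\cos\Phi}{\sin\varphi}+o(1)$$

lies below one by a fixed amount. Since $\log c\le c-1$, Lemma 4 applies. In both cases we have a fixed $\eta>0$ and a nonzero $t$ satisfying (8). Let $U$ be the support of $t$.

*Step 2: feedback of either sign.* Put $p_i=t\circ v_i$ and $\tau_i=\sum_nv_{ni}^2t_n/|v_i|^2$. Then $(Pt)_m=\sum_iw_{mi}^2\tau_i/d_m$, and $|p_i|\ge\tau_i|v_i|$ by the Cauchy–Schwarz inequality. For $\sigma\in\{\pm1\}^U$, extended by zero outside $U$, put

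$$q_i^\sigma=\tau_i\,\frac{|v_i|}{|w_i|}\,\sigma\circ w_i,\qquad\text{so that }|q_i^\sigma|\le|p_i|.$$

Let $s$ be uniform on $\{\pm1\}^M$. If $\tau_i<\eta/2$, set $f_i^\sigma=0$. Otherwise $|p_i|^2\ge\eta^2K/(8L)$. In that case let $f_i^\sigma$ be given by Lemma 2 for $(p_i,q_i^\sigma)$, with a larger constant in place of $L$ and with accuracy $\varepsilon'=\eta\sin\varphi/(4\pi L^2)$.

Define $Y_m^\sigma=-\beta\sum_iw_{mi}\mathbb E[f_i^\sigma s_m]$ for $m\in U$. Property 3, (A1) and (8) give

$$\begin{aligned}\sigma_mY_m^\sigma&\ge\frac{\Gamma_m}{\pi}\Big[\big((Pt)_m-\tfrac\eta2\big)\sin\varphi-t_m\varphi\cos\varphi_m-o(1)\Big]-\beta dL\varepsilon'\\&\ge t_m+\Gamma_m\Big[\frac{\eta\sin\varphi}{2\pi}-o(1)\Big]-\beta dL\varepsilon'\ \ge\ t_m .\end{aligned}$$

The last inequality uses $\Gamma_m\ge\beta d/L$.

*Step 3: exact agreement in the mean.* The vector $t|_U$ lies in the convex hull of the vectors $Y^\sigma$. Otherwise some $e$ would satisfy $e\cdot t>e\cdot Y^\sigma$ for all $\sigma$. But choosing $\sigma$ to agree with the signs of $e$ gives $e\cdot Y^\sigma\ge\sum_m|e_m|t_m\ge e\cdot t$.

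Let $f_i$ be the corresponding convex combination of the $f_i^\sigma$. Properties 1 and 2 are preserved, because $p_i$ does not depend on $\sigma$. Put $z=-\beta\sum_if_i(s)w_i$. The $f_i$ are odd and do not depend on the seeds outside $U$. Hence $\mathbb E[z_m\mid s_m]=t_ms_m$ for every $m$.

*Step 4: removal of the randomness.* By Lemma 3, with probability tending to one,

$$\max_i|v_i\cdot z-p_i\cdot s|\le C\sqrt{\chi K}=o(\sqrt K).$$

On this event, property 1 shows that each nonzero $f_i(s)$ has the sign of $v_i\cdot z$ and is strictly smaller in absolute value. Thus $b_i=\beta f_i(s)$ satisfies (6).

It remains to ensure that $z\ne0$. By (8), some GC has $\tau_i\ge\eta$. The Paley–Zygmund inequality gives $|p_i\cdot s|\ge|p_i|/2$ with probability at least $3/16$. When both events occur, $v_i\cdot z\neq0$. A pattern therefore exists, and Lemma 1 completes the proof. ∎

**Networks that reach the limit**

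Let $(U,U')$ be a bounded, non-negative, exchangeable pair of random variables with $\mathbb EU^2=1$ and $\mathbb EUU'=\cos\varphi$. One example is $\sqrt2(\cos\psi,\sin\psi)$ taken in random order, where $\sin2\psi=\cos\varphi$. Let $S>0$ be a bounded random variable, independent of the pair, with $\mathbb ES^2=1$. Independently for all $(m,i)$, let $(w_{mi},v_{mi})$ be a copy of $(SU,SU')$ with probability $k/M$, and zero otherwise.

We measure how concentrated $S$ is on one scale by

$$\Omega=\sup_{a>0}\mathbb E\big[S^2\min(S/a,\ a/S)\big].$$

If $S$ has density proportional to $S^{-3}$ on an interval whose endpoints have ratio $\Lambda$, then $\Omega\le2/\log\Lambda$. Thus $\Omega$ can be arbitrarily small. We keep the distributions fixed and let

$$\frac{k}{\log N}\to\infty,\qquad\frac{k^3\log N}{M}\to0,\qquad\frac{N}{M\log^3N}\to\infty .\tag{9}$$

For example, $k=\log^2M$ and $N=\lceil M\log^4M\rceil$ satisfy (9).

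*Theorem 2: Global convergence below the critical gain*

Fix $\varphi\in(0,\pi/2]$, the law of $(U,U')$, and $\varepsilon\in(0,1)$. If $\Omega$ is small enough and (9) holds, then with probability tending to one:

(i) Conditions (A1)–(A3) hold, with $\varphi_m=\varphi+o(1)$ and $\Gamma_m=(1+o(1))\Gamma$ for all $m$. The network is ambiguous whenever $\Gamma\ge(1+\varepsilon)\Gamma_c(\varphi)$.

(ii) Whenever $\Gamma\le(1-\varepsilon)\Gamma_c(\varphi)$, system (1) has a unique steady state for all inputs and thresholds, and every trajectory converges to it exponentially. The same holds if $a_i=g_i(u_i)$ for any nondecreasing $\beta$-Lipschitz functions $g_i$.

*Proof:* Put $\bar d=kN/M$, $K=2k$ and $d=2\bar d$. Bernstein's inequality and a union bound give, with high probability, the degree bounds, (A1), (A2), $\varphi_m=\varphi+o(1)$ and $d_m=(1+o(1))\bar d$.

Given $\partial i$ and $\partial n$ obeying the degree bounds, the number of three-step paths from $i$ to $n$ is dominated by a binomial variable with $Kd$ trials and success probability $k/M$. We may therefore take $\ell=C(k^2d/M+\log N)$, and (9) gives (A3). Theorem 1(b), applied with a slightly smaller angle, proves (i).

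For (ii), let $F(X,Y)=[-XY]_+$ and $h=1/\Gamma_c(\varphi)$. We show that, with high probability,

$$\sum_iF(w_i\cdot z,\ v_i\cdot z)\le(1+\varepsilon/2)\,h\,\bar d\,|z|^2\quad\text{for all }z.\tag{10}$$

Write $\Delta(X,Y)=|X-Y|$ and $\mathbf 1=(1,1)$. Since $|\nabla F|\le\Delta$ almost everywhere and $\Delta$ is convex,

$$|F(A)-F(B)|\le\max\{\Delta(A),\Delta(B)\}\,|A-B|\qquad(A,B\in\mathbb R^2).\tag{11}$$

The right side is unchanged if the same multiple of $\mathbf 1$ is added to $A$ and $B$.

*Step 1: the mean.* Fix one GC, and write its weights as $Z_m=S_m(U_m,U_m')$, with $S_m=0$ for absent contacts. Normalize $z$ so that $(k/M)|z|^2=1$, and put $T_m=|z_m|S_m$. Then $\sum_m\mathbb ET_m^2=1$. For a large constant $R$, call the term $z_mZ_m$ small if $T_m\le1/R$, large if $T_m>R$, and medium otherwise. By exchangeability, the mean of each class of terms is a multiple of $\mathbf 1$. In this step constants depend only on the law of $(U,U')$.

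The event that no term is large contributes to $\mathbb EF(\sum z_mZ_m)$ at most $\mathbb EF(c\mathbf 1+\xi+\xi')$. Here $c$ is a number, and $\xi$ and $\xi'$ are the centered sums of the small and medium terms. By the definition of $\Omega$, we have $\mathbb E|\xi'|^2\le2R\Omega$. By (11), dropping $\xi'$ costs at most $C\sqrt{R\Omega}$.

The vector $\xi$ is a sum of independent centered terms of size at most $C/R$. Its covariance is $\tau\Sigma+O(k/M)$, where $0\le\tau\le1$ and $\Sigma$ has unit diagonal and off-diagonal entry $\cos\varphi$. By the central limit theorem and convergence of second moments, $\xi$ can be coupled with $G\sim N(0,\tau\Sigma)$ so that $\mathbb E|\xi-G|^2\to0$ as $R\to\infty$ and $k/M\to0$. The convergence is uniform in $z$ and in the law of $S$. By (11), we may replace $\xi$ by $G$ at a vanishing cost, uniformly in $c$.

The sum and the difference of the coordinates of $G$ are independent. Moreover, $F=\frac14[(X-Y)^2-(X+Y)^2]_+$ decreases in $|X+Y|$. Hence

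$$\mathbb EF(c\mathbf 1+G)\le\mathbb EF(G)=\tau h\le h.$$

The equality follows from (7), because two linear forms at angle $\varphi$ have opposite signs on a double wedge of opening $\varphi$.

Now suppose that term $m$ is large. Write the sum of the other terms as $c_m\mathbf 1+\xi_m$, where $\xi_m$ is centered, independent of $Z_m$, and satisfies $\mathbb E|\xi_m|^2\le2$. The coordinates of $z_mZ_m+c_m\mathbf 1$ can have opposite signs only if $|c_m|\le CT_m$. In that case one of them is at most $|c_m|$ in absolute value, and the other is at most $CT_m$. Thus

$$F(z_mZ_m+c_m\mathbf 1)\le CT_m^2\min(|c_m|/T_m,\ T_m/|c_m|).$$

By (11), adding $\xi_m$ changes the conditional mean by at most $C(T_m+1)\le CT_m^2/R$. Summing over $m$, the event that some term is large contributes at most $C(\Omega+1/R)$.

Choose $R$ large and then $\Omega$ small. For large networks, the mean of the left side of (10) is then at most $(1+\varepsilon/4)h\bar d|z|^2$ for every $z$.

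*Step 2: uniformity in $z$.* Constants may now depend on $S$. We use symmetrization, Dudley's entropy bound and the dual Sudakov inequality (Ledoux and Talagrand, 1991). Put

$$F_i(z)=F(w_i\cdot z,v_i\cdot z),\qquad \|z\|_*=\max_i|(w_i\cdot z,v_i\cdot z)|,\qquad B^2=\max_i(|w_i|^2+|v_i|^2).$$

For $z,z'$ in the Euclidean unit ball, (11) gives

$$\Big(\sum_i|F_i(z)-F_i(z')|^2\Big)^{1/2}\le2\|W-V\|\,\|z-z'\|_* .$$

Let $\mathcal N(r)$ be the number of $\|\cdot\|_*$-balls of radius $r$ needed to cover the unit ball. The dual Sudakov inequality states that $\sqrt{\log\mathcal N(r)}\le C\,\mathbb E\|g\|_*/r$ for a standard Gaussian vector $g$. Here $\mathbb E\|g\|_*\le CB\sqrt{\log N}$. For $r<B/M$ we use instead the volume bound $\log\mathcal N(r)\le M\log(1+2B/r)$. Together they give $\int_0^B\sqrt{\log\mathcal N(r)}\,dr\le CB\log^{3/2}N$. Symmetrization and Dudley's bound now yield

$$\mathbb E\sup_{|z|\le1}\Big|\sum_i\big(F_i(z)-\mathbb EF_i(z)\big)\Big|\le C\log^{3/2}N\ \mathbb E\big[B\,\|W-V\|\big].$$

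We have $\mathbb EB^2\le Ck$. The entries of $W-V$ are independent, identically distributed and centered. For such a matrix, the mean squared operator norm is at most a constant times the expected largest squared length of a row or column (Seginer, 2000). Hence $\mathbb E\|W-V\|^2\le C\bar d$.

The right side above is therefore at most $C\bar d\,(M\log^3N/N)^{1/2}=o(\bar d)$. Markov's inequality and Step 1 prove (10).

*Step 3: convergence.* Let $\mathcal T(z)=z+\sum_ig_i(v_i\cdot z)w_i$. Since $\beta\bar d=(1+o(1))\Gamma$, inequality (10) gives

$$(z-z')\cdot(\mathcal T(z)-\mathcal T(z'))\ge|z-z'|^2-\beta\sum_iF_i(z-z')\ge\frac\varepsilon2|z-z'|^2 .$$

Thus $\mathcal T$ is Lipschitz and strongly monotone. The steady-state equation $\mathcal T(y)=x$ therefore has exactly one solution $y^*$.

Every trajectory can be written as $u(t)=V^Tz(t)+e^{-t}u(0)$, where $z(0)=0$ and $\dot z=-z+y$. Consequently $\dot z=x-\mathcal T(z)+O(e^{-t})$. Strong monotonicity gives $|z(t)-y^*|=O(e^{-\varepsilon t/2})$, and $u$, $a$ and $y$ converge at the same rate. ∎

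**Granule cells with few contacts**

*Theorem 3: A finite limit for a fixed number of contacts*

Consider an admissible sequence with $K$ fixed. Suppose that $\varphi_m\ge\varphi>0$ for all $m$, and that $\max_mv_{mi}\le(\frac12-\kappa)\sum_mv_{mi}$ for all $i$, with $\kappa>0$ fixed. There is a finite $\Gamma_0=\Gamma_0(\varphi,\kappa,K,L)$ such that all sufficiently large networks with $\Gamma\ge\Gamma_0$ are ambiguous.

*Proof:* For $\sigma_m\in[0,1]$ put

$$r_{mi}=\varphi v_{mi}-\sigma_m\frac{|v_i|}{|w_i|}w_{mi}\sin\varphi,\qquad \lambda=\frac{d\,(\sin\varphi-\varphi\cos\varphi)}{2L}.$$

The sum $\sum_iw_{mi}r_{mi}$ is non-negative at $\sigma_m=0$ and at most $-\lambda$ at $\sigma_m=1$. Choose $\sigma_m$ so that it equals $-\lambda$. The entries $r_{mi}$ are bounded, and $r_i\cdot v_i\ge(\varphi-\sin\varphi)|v_i|^2$.

Fix a GC and drop its index. There are constants $a_0,c,\delta>0$ such that the following hold for all $|a|\le a_0$, where $\alpha_m=\delta(r_m+a)$:

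- $|\alpha_m|\le1/2$ and $\sum_mv_m\alpha_m\ge c$;
- none of the lengths $v_m\sqrt{1-\alpha_m^2}$ exceeds half of their sum.

These lengths are therefore the sides of a closed planar polygon. Hence there are unit vectors $e_m\in\mathbb R^3$, with third coordinates $\alpha_m$, such that $\sum_mv_me_m$ points along the third axis.

Take $a$ uniform on $[-a_0,a_0]$ and an independent $\omega$ uniform on the unit sphere. Put $\xi_m=e_m\cdot\omega$. Then $v\cdot\xi=\omega_3\sum_mv_m\alpha_m$. By Archimedes' theorem, each $\xi_m$ is uniform on $[-1,1]$ and independent of $a$. Given $\xi_m$, the variable $\omega_3$ is distributed as

$$\alpha_m\xi_m+\sqrt{1-\alpha_m^2}\sqrt{1-\xi_m^2}\,\cos\vartheta,$$

with $\vartheta$ a uniform angle independent of $a$. This distribution has mean $\delta r_m\xi_m$ and no atom at zero. By compactness in $(\xi_m,r_m)$, it gives the interval $[-\nu,\nu]$ a probability that tends to zero uniformly as $\nu\to0$.

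Divide $[-1,1]$ into $J=\lceil\nu^{-2}\rceil$ equal intervals, and divide $[-1,1]^{\partial i}$ into the corresponding boxes. Let the seeds $s_m$ be independent and uniform on $[-1,1]$. Define

$$f_i(s)=J^{|\partial i|}\ \mathbb E_{a,\omega}\big[\omega_3\,1\{|\omega_3|>\nu\}\,1\{\xi\text{ lies in the box of }s\}\big].$$

Then $|f_i|\le J^K$, and $\mathbb E[f_i\mid s_m]=\delta r_{mi}s_m+o(\nu)$ uniformly as $\nu\to0$. If $f_i(s)>0$, the box of $s$ contains a point $\xi$ with $v_i\cdot\xi>c\nu$. For small $\nu$ this implies $v_i\cdot s>c\nu/2$. The same holds with the signs reversed.

Put $b_i=f_i(s)/(\delta\lambda)$ and $z=-\sum_ib_iw_i$. Then $\mathbb E[z_m\mid s_m]=s_m+o(\nu)$. Fix $\nu$ small. By Lemma 3, with probability tending to one, $|v_i\cdot(z-s)|<c\nu/4$ for all $i$. On this event $b_i=D_i(v_i\cdot z)$ with

$$0\le D_i\le\frac{4J^K}{c\nu\delta\lambda}\le\frac Cd .$$

With probability bounded below we also have $|v_1\cdot s|>c\nu/4$, and then $z\ne0$. A pattern therefore exists whenever $\beta>C/d$. Since $\Gamma\le L^2\beta d$, the theorem follows. ∎

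Note: The conclusion fails with two contacts. Let $M$ be odd, and give every pair of mitral cells one GC. Order each pair so that every mitral cell comes first in half of its pairs. On the ordered pair take $w_i=(1,1)/\sqrt2$ and $v_i=(\cos\psi,\sin\psi)$, with $0<\psi<\pi/4$. These networks are admissible with $\ell=2$, and $\varphi_m=\pi/4-\psi$ for all $m$.

The difference $z$ of two steady responses satisfies $z=-\sum_iD_i(v_i\cdot z)w_i$ with $D_i\ge0$. Let $\sigma$ be the vector of signs of $z$. If the two signs at a GC are opposite, then $w_i\cdot\sigma=0$. Otherwise $(v_i\cdot z)(w_i\cdot\sigma)\ge0$. Hence $\sum_m|z_m|=\sigma\cdot z\le0$, and the response is unique at every gain.

## REFERENCES

Balavoine A, Romberg J, Rozell CJ (2012) Convergence and rate analysis of neural networks for sparse approximation. IEEE Trans Neural Netw Learn Syst 23:1377-1389.

Blumenthal E, Rocks JW, Mehta P (2024) Phase transition to chaos in complex ecosystems with non-reciprocal species-resource interactions. Phys Rev Lett 132:127401. arXiv:2308.15757.

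Cho Y, Saul LK (2009) Kernel methods for deep learning. In: Advances in Neural Information Processing Systems 22.

Chouzenoux E, Pesquet JC, Riddell C, Savanier M, Trousset Y (2021) Convergence of proximal gradient algorithm in the presence of adjoint mismatch. Inverse Problems 37:065009.

Chow SF, Wick SD, Riecke H (2012) Neurogenesis drives stimulus decorrelation in a model of the olfactory bulb. PLoS Comput Biol 8:e1002398. arXiv:1202.2148.

Donsker MD, Varadhan SRS (1975) On a variational formula for the principal eigenvalue for operators with maximum principle. Proc Natl Acad Sci U S A 72:780-783.

Gross O, Wagner R (1950) A continuous Colonel Blotto game. RAND Research Memorandum RM-408.

Grossberg S (1987) Competitive learning: from interactive activation to adaptive resonance. Cogn Sci 11:23-63.

Hopfield JJ (1984) Neurons with graded response have collective computational properties like those of two-state neurons. Proc Natl Acad Sci U S A 81:3088-3092.

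Koulakov AA, Rinberg D (2010) Sparse incomplete representations: A novel role for olfactory granule cells. arXiv:1002.4903.

Ledoux M, Talagrand M (1991) Probability in Banach spaces. Berlin: Springer.

Lorenz DA, Schneppe F (2023) Chambolle-Pock's primal-dual method with mismatched adjoint. Appl Math Optim 87:22. arXiv:2201.04928.

McDiarmid C (1989) On the method of bounded differences. In: Surveys in combinatorics, pp 148-188. Cambridge: Cambridge University Press.

Nozari E, Cortés J (2021) Hierarchical selective recruitment in linear-threshold brain networks, Part I. IEEE Trans Autom Control 66:949-964.

Osborne EE (1960) On pre-conditioning of matrices. J ACM 7:338-345.

Rozell CJ, Johnson DH, Baraniuk RG, Olshausen BA (2008) Sparse coding via thresholding and local competition in neural circuits. Neural Comput 20:2526-2563.

Samelson H, Thrall RM, Wesler O (1958) A partition theorem for Euclidean n-space. Proc Am Math Soc 9:805-807.

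Seginer Y (2000) The expected norm of random matrices. Combin Probab Comput 9:149-166.

Seung HS, Richardson TJ, Lagarias JC, Hopfield JJ (1998) Minimax and Hamiltonian dynamics of excitatory-inhibitory networks. In: Advances in Neural Information Processing Systems 10, pp 329-335.

Shepherd GM, Chen WR, Greer CA (2004) Olfactory bulb. In: The synaptic organization of the brain (Shepherd GM, ed), pp 165-216. New York: Oxford University Press.

Stock CH, Harvey SE, Ocko SA, Ganguli S (2022) Synaptic balancing: a biologically plausible local learning rule that provably increases neural network noise robustness without sacrificing task performance. PLoS Comput Biol 18:e1010418. arXiv:2107.08530.
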